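# How many Fourier measurements does a gradient-sparse signal need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Fourier coefficients are needed to estimate a signal on a lattice with $p$ vertices, to within a constant factor of its $\ell_2$-distance from the signals with $s$ nonzero edge differences. For $s\le p^{1-\tau}$, the answer has order $s\log p$ in every dimension $d\ge2$, and order $s\log^2p$ on the line. The lower bounds hold for all non-adaptive choices of frequencies and all decoders. Thus Fourier measurements match Gaussian measurements for images, but not for changepoint signals. A similar dichotomy holds for the cut-restricted isometry property of Xu and Fan. On the line, it requires order $s\log^2(p/s)$ frequencies. For $d\ge2$, any ordinary Fourier restricted isometry with $m$ rows can be converted into a cut-restricted isometry with $3m+1$ rows. For the design of Xu and Fan, we show that their factor $(\log p)^8$ can be reduced to $(\log p)^3\log^2(s\log p)$, and that the exponent 3 is optimal.

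## 1. Introduction

Suppose that a signal $x_*$ on the $d$-dimensional lattice graph, with side $N$ and $p=N^d$ vertices, is observed through $n$ of its discrete Fourier coefficients. We ask how large $n$ must be when $x_*$ is close to
$$\Sigma_s=\{x\in\mathbb C^p:\|\nabla x\|_0\le s\}.$$
Here $\|\nabla x\|_0$ counts the edges whose endpoints carry different values.

Xu and Fan [XF19] showed that their algorithm ITALE stably recovers such signals whenever the measurement matrix has a cut-restricted isometry property (cRIP). Gaussian matrices have this property for $n\gtrsim s\log(p/s)$, on every lattice. For Fourier measurements on the 2-D lattice, their Proposition 3.3 requires
$$n\gtrsim s(\log p)^8\log n. \tag{1}$$
We study how much of this gap belongs to the analysis, how much to the sampling density, and how much to the Fourier basis itself.

Our sharpest result concerns the guarantee that, for each fixed $x_*$, with good probability,
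$$\|\hat x-x_*\|_2\le C_*\min_{x\in\Sigma_s}\|x-x_*\|_2. \tag{2}$$
Order $s\log(p/s)$ Gaussian measurements suffice for (2), by [XF19, Proposition 3.2] and the least-squares argument of [CDD09]. We prove that for $s$ between a constant and $p^{1-\tau}$, with $\tau>0$ fixed, the optimal number of Fourier measurements is
$$n\asymp\begin{cases}s\log^2p,&d=1,\\ s\log p,&d\ge2.\end{cases} \tag{3}$$

For cRIP, we give reductions in both directions to the ordinary restricted isometry property (RIP) of Fourier matrices. Together with the recent RIP bound of [BIK26], these determine the optimal number of rows up to a factor $\log s$. It is $s\log^2(p/s)$ on the line and $s\log(p/s)$ for $d\ge2$.

The role of the dimension has a simple explanation. A feature of width $\ell$ uses about $\ell^{d-1}$ edges, and is visible mainly at frequencies of size $N/\ell$. Each dyadic frequency band therefore contains a separate recovery problem of sparsity $s/\ell^{d-1}$. These sparsities are all equal on the line, and decay geometrically otherwise. The difficulty in the upper bounds is that the coarse bands are not actually this sparse, because every small feature leaks into all of them.

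Variable-density Fourier sampling has mostly been analyzed for total-variation (TV) minimization, following [CRT06, NW13]. On the 2-D lattice, uniform guarantees were obtained from $s\log^3s\log^5p$ samples in [KW14], and from $s\log^2s\log^4p$ samples in [ADX21]. Poon [Poo15] used $s\log p$ samples for a fixed signal, with polylogarithmic factors in the error. These works measure model error by an $\ell_1$-tail of the gradient, which is not directly comparable with (2). Our results relate to earlier methods as follows.

- The analyses in [KW14, ADX21, XF19] pass through the Haar basis. We show that recovery of general Haar-sparse signals, in the sense of (2), needs order $s\log^2(p/s)$ Fourier samples in every dimension. The rate (3) for $d\ge2$ must therefore use more than Haar sparsity. It also leads to the sampling density $1/|k|$, in place of the inverse-square law.
- Indyk and Kapralov [IK14] attained the rate $s\log p$ for ordinary sparse vectors. We use a variant of their algorithm at each scale. The new step is a prediction between scales that prevents errors from accumulating.
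- Our lower bound for (2) applies the Gaussian-channel argument of [PW11] within each band. The correspondence between wavelet scales and frequency bands is familiar from sufficient conditions for multilevel sampling [AHPR17]. A lower bound for non-adaptive Fourier sampling in a different model, block sparsity, appears in [CKSZ17].

## 2. Model and algorithm

Let $N=2^L\ge4$, and identify the vertices of the (non-periodic) lattice with $\mathbb Z_N^d$. Constants $C,c>0$ depend only on $d$ unless stated otherwise. Write $e(t)=\exp(2\pi\mathbf it)$ and
$$\mathcal Fx(k)=p^{-1/2}\sum_i x(i)\,e(-k\cdot i/N).$$
We take $k\in(-N/2,N/2]^d$, and set $|k|=\max_a|k_a|$ and $\omega=k/N$. The unitary Fourier transform on any $\mathbb Z_M^d$ is also written $\mathcal F$. The operator with *multiplier* $f(\omega)$ multiplies $\mathcal Fx(k)$ by $f(k/N)$. For example, the cyclic shift $T_a$ in coordinate $a$ has multiplier $e(\omega_a)$. Put
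$$M_j=N/2^j,\qquad s_j=s/2^{j(d-1)},\qquad b_H(\omega_a)=H^{-1}\sum_{t=0}^{H-1}e(t\omega_a).$$

**Filters.** Fix a smooth $\vartheta:\mathbb R^d\to[0,\pi/2]$, equal to $0$ for $|\omega|\le1/4$ and to $\pi/2$ for $|\omega|\ge1/2$. Let $\chi=\cos^2\vartheta$. For $j\ge1$, let $P_j,P_j',P_j''$ have multipliers $\chi(2^j\omega),\chi(2^{j+1}\omega),\chi(2^{j+2}\omega)$. For $j=0$, let all three be the identity. Each multiplier equals 1 on the support of the next, and $P_L''$ is the projection onto constants.

Let $\Delta_j$ have multiplier $\varphi_j$, where
$$\varphi_0(\omega)=\sin\vartheta(8\omega),\qquad \varphi_j(\omega)=\cos\vartheta(2^{j+2}\omega)\,\sin\vartheta(2^{j+3}\omega)\quad(j\ge1).$$
Then $\Delta_j^2=P_j''-P_{j+1}''$, so
$$I=P_j''+\sum_{l<j}\Delta_l^2\qquad(0\le j\le L). \tag{4}$$

**Two gradients at scale $j$.** For $0\le j<L$, define the $d$-tuples of signals
$$D_jx=\big(2^jP_j'(T_a-I)x\big)_{a=1}^d,\qquad Y_jx=\big((T_a^{2^j}-I)x\big)_{a=1}^d.$$
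The first is band-limited, and the second is sparse when $x\in\Sigma_s$. Norms of tuples are taken over all entries. We have
$$\Delta_j=K_jD_j,\qquad D_j=H_jY_j, \tag{5}$$
for the following operators.

- $K_j$ applies the multiplier $2^{-j}\varphi_j(\omega)\,(e(-\omega_a)-1)/\sum_{a'}|e(\omega_{a'})-1|^2$ to component $a$, and sums over $a$.
- $H_0=I$. For $j\ge1$, $H_j$ applies the multiplier $\chi(2^{j+1}\omega)/b_{2^j}(\omega_a)$ to component $a$.

Each quotient is taken to be zero where its numerator vanishes.

For an integer parameter $h\ge1$, set $j'=\max(j-h,0)$. Applying $Y_j$ to (4) at index $j'$ gives
$$Y_j=U_jD_{j'}+\sum_{l<j'}Y_j\Delta_lK_lD_l, \tag{6}$$
where $U_j$ applies $2^{-j'}P''_{j'}\sum_{t=0}^{2^j-1}T_a^t$ to component $a$. Finally, define downsampling by $R_jz(i)=2^{jd/2}z(2^ji)$ for $i\in\mathbb Z_{M_j}^d$.

The algorithm computes estimates $u_j$ of $D_jx_*$, from fine scales to coarse. It calls a subroutine $\mathrm{SparseFT}(z,r)$, given in Lemma A.2, which returns an $r$-sparse approximation of $z$ from $O(r\log p)$ random Fourier coefficients.

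> **Algorithm 1.** Parameters: sparsity $s$, and constants $h\ge1$, $\lambda\ge2$.
>
> For $j=0,\dots,L-1$:
>
> 1. *Predict.* If $j=0$, set $v_0=0$. Otherwise, let $\tilde y_j$ keep the $2^{j+1}s$ largest entries of $U_ju_{j'}+\sum_{l<j'}Y_j\Delta_lK_lu_l$, and set $v_j=H_j\tilde y_j$.
> 2. *Correct.* With fresh randomness, apply $\mathrm{SparseFT}(\cdot,\lfloor\lambda s_j\rfloor)$ to each component of $R_j(D_jx_*-v_j)$. Call the result $\tilde z_j$, and set $u_j=v_j+P_jR_j^*\tilde z_j$.
>
> Return $\hat x=P_L''x_*+\sum_j\Delta_jK_ju_j$.

Each Fourier coefficient of $R_jD_jx_*$ is a known multiple of a single Fourier coefficient of $x_*$, and $P_L''x_*$ requires only $\mathcal Fx_*(0)$. All frequencies can therefore be drawn before any data are seen. The algorithm does not need to know the approximation error in (2).

## 3. Measurement bounds

The lower bounds count frequencies in the bands
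$$Q_j=\{k:\ \epsilon M_j\le|k_a|\le M_j/\epsilon\ \text{ for all }a\},$$
where $\epsilon\le1/2$ is a small power of two. Set $r_j=\lfloor s_j/(8d)\rfloor$, and call a scale $1\le j\le L$ *active* if $2\le r_j\le M_j^d/64$.

We will often assume
$$d\,2^{d+3}\le s\le p/16. \tag{7}$$
Then $j=1$ is active. On the line, so is every $1\le j\le\log_2(p/(8s))$. Hence
$$\sum_{j\text{ active}}r_j\log\frac{M_j^d}{r_j}\ \ge\ c\,\mathcal N,\qquad \mathcal N=\begin{cases}s\log^2(p/s),&d=1,\\ s\log(p/s),&d\ge2.\end{cases} \tag{8}$$
Each frequency lies in at most $1+2\log_2(1/\epsilon)$ bands, so lower bounds for the separate bands add, up to this factor.

### 3.1. cRIP condition

A *design* is a function $w\ge0$ on the frequencies, and $|w|$ is the size of its support. Its matrix $A_w$ returns the values $\sqrt{w(k)}\,\mathcal Fx(k)$ on this support. Write
$$\mathcal E_w(x)=\|A_wx\|_2^2-\|x\|_2^2.$$

**Definition 3.1.** A design is a *weak $(s,\delta)$-cut isometry* if $|\mathcal E_w(x)|\le\delta\|x\|_2^2$ for all $x\in\Sigma_s$. It is a *strong $(s,\delta)$-cut isometry* if
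$$|\mathcal E_w(x)|\le\frac\delta2\Big(1+\frac{\|\nabla x\|_0}{s}\Big)\|x\|_2^2\qquad\text{for all }x\in\mathbb C^p.$$
A design on $\mathbb Z_M^d$ has the *$(r,\delta)$-RIP* if $|\mathcal E_w(z)|\le\delta\|z\|_2^2$ whenever $\|z\|_0\le r$. Let $m(M,r,\delta)$ be the least size of such a design.

The $(\kappa,\rho)$-cRIP of [XF19] asks that $\|Ax\|_2/\|x\|_2$ be within $\kappa+\sqrt{\rho(\|\nabla x\|_0)}$ of 1 for every non-constant $x$, where $\rho$ is nondecreasing and concave. It lies between our two notions.

- A strong cut isometry has cRIP with $\kappa=\delta/2$ and $\rho(t)=\delta t/(2s)$. For a small constant $\delta$, the ITALE guarantees [XF19, Theorems 3.4 and 3.5] then apply at sparsity $s$.
- If $s\ge2d$, then cRIP with $\kappa+\sqrt{\rho(s)}\le2/5$ gives a weak $(s,0.96)$-cut isometry. Constant vectors are covered by continuity. This includes the regime in which ITALE is analyzed.

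We prove lower bounds for the weak notion and upper bounds for the strong one. Restricting to real signals changes the counts by at most a factor 2, since the symmetrized design $(w(k)+w(-k))/2$ treats real and imaginary parts separately.

**Theorem 3.2.** *Let $0<\delta<\delta'<1$. There are $\epsilon,c>0$, depending only on $d,\delta,\delta'$, such that for every active $j$, every weak $(s,\delta)$-cut isometry has at least*
$$m(M_j,r_j,\delta')\ \ge\ c\,r_j\log(M_j^d/r_j)$$
*frequencies in $Q_j$. In particular, $|w|\gtrsim\mathcal N$ under (7).*

**Theorem 3.3.** *For every integer $s\ge1$ and $\delta\in(0,1)$, there is a strong $(s,\delta)$-cut isometry with*
$$|w|\le\begin{cases}1+\sum_{j=0}^{L-1}m(M_j,2s,\delta/C),&d=1,\\[2pt] 1+3\,m(N,2s,\delta/C),&d\ge2.\end{cases}$$

Theorem 3.3 is sharp up to constants in the size, order and distortion. Indeed, $r$-sparse vectors belong to $\Sigma_{2dr}$, so every weak cut isometry has $|w|\ge m(N,s/(2d),\delta)$. On the line, under (7), Theorem 3.2 accounts for the active terms of the sum, and the remaining terms with $j\ge1$ total $O(s)$.

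Burstein, Iosevich and Krause [BIK26], improving on [HR17], proved an RIP bound for random Fourier rows which gives $m(M,r,\delta)\le C_\delta\,r\log(2r)\log(2M^d/r)$ for $1\le r\le M^d$. So for fixed $\delta$ and under (7), the least size $n$ of a weak or strong cut isometry satisfies
$$\mathcal N\ \lesssim\ n\ \lesssim\ \mathcal N\log s. \tag{9}$$
We use [BIK26] only for the upper bound in (9).

The next result covers independent sampling, including the design of [XF19].

**Proposition 3.4.** *Let $\nu$ be a distribution on frequencies with*
$$\nu(0)\ge\frac1\Lambda,\qquad \nu(k)\ge\frac1{\Lambda N^{d-1}|k|}\quad(k\ne0).$$
*Draw $k_1,\dots,k_n$ independently from $\nu$, and set $w(k)=\#\{t:k_t=k\}/(n\nu(k))$. If $s\ge1$, $\delta\in(0,1)$ and*
$$n\ge C\delta^{-2}\Lambda s\,\log p\,\log^2(2\Lambda s/\delta),$$
*then $w$ is a strong $(s,\delta)$-cut isometry with probability at least $1-1/p$.*

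Theorem 3.3 and Proposition 3.4 are proved in Appendix B. We give the lower bound here, as it shows where the extra logarithm arises.

Fix $j\ge1$, and write $\ell=2^j$ and $M=M_j$. For $z$ on $\mathbb Z_M^d$, define
$$\Phi z=(\ell/2)^{-d/2}\sum_iz(i)\,\mathbf 1_{\ell i+[0,\ell/2)^d},\qquad \Psi z=2^{-d/2}\prod_{a=1}^d\big(I-T_a^{-\ell/2}\big)\,\Phi z.$$
Both maps are isometries, and $\Psi z$ is a combination of Haar wavelets of width $\ell$. If $\psi$ is the wavelet at $i=0$, then
$$\mathcal F\Psi z(k)=M^{d/2}\,\mathcal F\psi(k)\,\mathcal Fz(k\bmod M). \tag{10}$$
The next lemma shows that no admissible choice of weights lets these signals be seen well from outside $Q_j$.

**Lemma 3.5.** *Suppose $\|A_wx\|_2^2\le2\|x\|_2^2$ on $\Sigma_s$. If $\|z\|_0\le r_j$, then $\Psi z\in\Sigma_s$ and*
$$\sum_{k\notin Q_j}w(k)|\mathcal F\Psi z(k)|^2\le C\epsilon\|z\|_2^2.$$

*Proof.* Each of $\Phi z$, $\Psi z$ and $(T_a^t-I)\Psi z$ is a combination of indicators of at most $2^{d+1}r_j$ cyclic cubes of side $\ell/2$. Each cube has at most $2d(\ell/2)^{d-1}$ boundary edges. All these vectors thus have gradient sparsity at most $8dr_j\ell^{d-1}\le s$.

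Suppose first that $|k_a|<\epsilon M$ for some $a$. The multiplier of $I-T_a^{-\ell/2}$ then has modulus at most $\pi\epsilon$, so $|\mathcal F\Psi z(k)|\le C\epsilon|\mathcal F\Phi z(k)|$. These frequencies contribute at most $C\epsilon^2\|A_w\Phi z\|_2^2\le C\epsilon^2\|z\|_2^2$.

Now suppose that $|k_a|>M/\epsilon$. This can occur only if the power of two $H=\epsilon\ell$ exceeds 2. Since $|b_H(\omega_a)|\le1/(2H|\omega_a|)\le1/2$,
$$\frac1H\sum_{t=0}^{H-1}|e(t\omega_a)-1|^2=2-2\operatorname{Re}b_H(\omega_a)\ge1.$$
For each $a$, these frequencies therefore contribute at most
$$\frac1H\sum_{t=0}^{H-1}\|A_w(T_a^t-I)\Psi z\|_2^2\le2\max_{0\le t<H}\|(T_a^t-I)\Psi z\|_2^2.$$
The vector $\Psi z$ is constant on aligned cubes of side $\ell/2$. So for $t<H\le\ell/2$,
$$\|(T_a^t-I)\Psi z\|_2^2=\frac{2t}{\ell}\,\|(T_a^{\ell/2}-I)\Psi z\|_2^2\le8\epsilon\|z\|_2^2.$$
Summing over $a$ completes the proof. ∎

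We also need a standard packing [FR13, Lemma 10.12]. For $1\le r<M^d$, there is a family $\mathcal S_r$ of $r$-element subsets of $\mathbb Z_M^d$ with
$$|\mathcal S_r|\ge\Big(\frac{M^d}{4r}\Big)^{r/2},\qquad |S\cap S'|<r/2\ \text{ for distinct }S,S'\in\mathcal S_r. \tag{11}$$

*Proof of Theorem 3.2.* Fold the part of $w$ that lies in $Q_j$ onto $\mathbb Z_M^d$, by setting
$$w'(q)=M^d\sum_{k\in Q_j:\ k\equiv q\bmod M}w(k)|\mathcal F\psi(k)|^2.$$
By (10), $\|A_{w'}z\|_2^2=\sum_{k\in Q_j}w(k)|\mathcal F\Psi z(k)|^2$. Lemma 3.5 then shows that $w'$ has the $(r_j,\delta+C\epsilon)$-RIP. Choosing $C\epsilon\le\delta'-\delta$ gives
$$|\operatorname{supp}w\cap Q_j|\ge|w'|\ge m(M,r_j,\delta').$$

To bound $m=m(M,r_j,\delta')$, take $r=\lfloor r_j/2\rfloor$. The unit vectors $r^{-1/2}\mathbf 1_S$, for $S\in\mathcal S_r$, have $r_j$-sparse differences of norm at least 1. A design of size $m$ with the $(r_j,\delta')$-RIP maps them to $\sqrt{1-\delta'}$-separated points in the ball of radius $\sqrt2$ in $\mathbb R^{2m}$. Comparing volumes,
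$$\Big(\frac{M^d}{4r}\Big)^{r/2}\le\Big(1+2\sqrt{2/(1-\delta')}\Big)^{2m}.$$
Thus $m\ge c\,r_j\log(M^d/r_j)$. The last claim follows from (8). ∎

### 3.2. Recovery error bounds

We now turn to the guarantee (2), which involves neither weights nor an isometry condition.

**Theorem 3.6.** *There are $h,\lambda,C_*$, depending only on $d$, such that for every $1\le s\le p$ and $x_*\in\mathbb C^p$, Algorithm 1 satisfies (2) with probability at least $1-1/p$. It uses at most $Cs\log p$ frequencies if $d\ge2$, and at most $Cs\log p\,\log(2p/s)$ if $d=1$.*

*If the inner loop of SparseFT is stopped after $C\log p$ steps, the algorithm takes $O(p\log^3p)$ arithmetic operations, and (2) holds with the additional term $p^{-10}\|x_*\|_2$.*

The proof is in Appendix A. The following converse completes (3).

**Theorem 3.7.** *Let $\Omega$ be a random set of frequencies, chosen independently of $x_*$. Suppose some decoder, given $\Omega$ and $(\mathcal Fx_*(k))_{k\in\Omega}$, satisfies (2) with probability at least $2/3$ for every real $x_*$. Then there are $\epsilon,c>0$, depending only on $d$ and $C_*$, such that*
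$$\mathbb E|\Omega\cap Q_j|\ge c\,r_j\log(M_j^d/r_j)$$
*for every active $j$. In particular, $\mathbb E|\Omega|\gtrsim\mathcal N$ under (7).*

*Proof.* Write $r=r_j$ and $M=M_j$. Draw $S$ uniformly from $\mathcal S_r$. Let $z$ have independent uniform entries $\pm r^{-1/2}$ on $S$, and vanish elsewhere. Let $g\sim N(0,M^{-d}I)$ be independent, and set
$$x_*=\Pi\Psi(z+\sigma g),$$
where $\Pi$ projects onto the frequencies in $Q_j$. This signal is real because $Q_j$ is symmetric.

Lemma 3.5 with $w\equiv1$ gives $\Psi z\in\Sigma_s$ and $\|x_*-\Psi z\|_2\le C\sqrt\epsilon+\sigma\|g\|_2$. Also $\|g\|_2\le3$ with probability at least $8/9$. So for small constants $\epsilon$ and $\sigma$, with probability at least $1/2$,
$$\|\hat x-\Psi z\|_2\le(1+C_*)(C\sqrt\epsilon+3\sigma)<1/2.$$
By (11), possible values of $z$ with different supports are more than 1 apart. Hence $\hat x$ identifies $S$ with probability at least $1/2$.

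Let $\mathcal I$ be the mutual information between $S$ and the observations, conditional on $\Omega$ and the decoder's randomness. Since $j$ is active, $|\mathcal S_r|\ge16$. Fano's inequality gives
$$\mathcal I\ge\tfrac12\log|\mathcal S_r|-\log2\ge\tfrac14\log|\mathcal S_r|.$$

For an upper bound, fix $\Omega$. The observations outside $Q_j$ are zero. By (10), the others are functions of $\Pi'(z+\sigma g)$, where $\Pi'$ projects onto the sines and cosines on $\mathbb Z_M^d$ with frequencies in $(\Omega\cap Q_j)\bmod M$. This projection has rank $q\le2|\Omega\cap Q_j|$ and constant diagonal $q/M^d$. The random signs then give $\mathbb E\|\Pi'z\|_2^2=q/M^d$, while the noise has variance $\sigma^2/M^d$ in each of the $q$ directions. The Gaussian channel capacity bound yields
$$\mathcal I\le\mathbb E|\Omega\cap Q_j|\cdot\log(1+\sigma^{-2}).$$
Combining the two bounds with (11) and (8) proves the theorem. ∎

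The vector $\Psi z$ has only $\|z\|_0$ nonzero Haar coefficients, and for $w\equiv1$ the inequality of Lemma 3.5 holds for all $z$. If $\Sigma_s$ in (2) is replaced by the $s$-term Haar expansions, the proof therefore applies with $r=s$ at every scale $j\ge1$ with $M_j^d\ge64s$. This gives the lower bound $cs\log^2(p/s)$ mentioned in the introduction, in every dimension, for $2\le s\le p/2^{d+6}$.

## 4. Comparison of sampling densities

Take $d=2$, fix $\delta$, and assume (7). Suppose $n$ independent draws from $\nu$ support a weak cut isometry with probability at least $1/2$, for some choice of weights. Theorem 3.2 then implies
$$n\,\nu(Q_j)\gtrsim r_j\log(M_j^2/r_j)\qquad\text{for every active }j. \tag{12}$$
For each density below, Proposition 3.4 applies with $\Lambda$ of the stated order, and $\nu(Q_1)\lesssim1/\Lambda$. Both facts follow by computing the normalizing constant. The necessary counts are (12) with $j=1$.

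| Density $\nu(k)$ | $\Lambda$ | Necessary $n$ | Sufficient $n$ |
|---|---|---|---|
| $\propto\prod_a(C_0+\lvert k_a\rvert)^{-1}$ with $C_0$ fixed, as in [XF19] | $\log^2p$ | $s\log^2p\,\log(p/s)$ | $s\log^3p\,\log^2(s\log p)$ |
| $\propto(1+\lvert k\rvert)^{-2}$, as in [KW14] | $\log p$ | $s\log p\,\log(p/s)$ | $s\log^2p\,\log^2(s\log p)$ |
| $\propto1/\lvert k\rvert$ for $k\ne0$, with $\nu(0)=1/2$ | $1$ | $s\log(p/s)$ | $s\log p\,\log^2s$ |

When $s$ is at most a power of $\log p$, the three sample sizes are $s(\log p)^{3+o(1)}$, $s(\log p)^{2+o(1)}$ and $s(\log p)^{1+o(1)}$. In this regime, five of the eight logarithms in (1) come from the analysis, two come from the density, and one is unavoidable.

The power in $1/|k|$ cannot be lowered. Let $\nu(k)\propto|k|^{-\theta}$ for $k\ne0$, where $0\le\theta<1$, and suppose $s\le N$. The scale with $r_j\in\{2,3\}$ is active and has $2^j\asymp s$. There $\nu(Q_j)\lesssim s^{\theta-2}$, so (12) forces $n\gtrsim s^{2-\theta}$. In particular, uniform sampling needs order $s^2$ measurements.

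## 5. Conclusion

For gradient-sparse signals, restricting to Fourier measurements costs only a constant factor on lattices of dimension at least two, and exactly one logarithm on the line. This is sharp for the guarantee (2) when $s\le p^{1-\tau}$. For cRIP, we have not removed the factor $\log s$ in (9), but Theorems 3.2 and 3.3 reduce it to the corresponding question for ordinary sparse vectors.

Our lower bounds concern non-adaptive sampling on the discrete frequency grid. They do not apply to exact recovery of noiseless, exactly gradient-sparse signals. We do not know whether adaptive sampling removes the extra logarithm on the line.

## Appendix A. Proof of the recovery guarantee

Let $\mathcal B_0=\mathbb C^p$. For $j\ge1$, let $\mathcal B_j$ be the signals with spectrum in $|\omega|\le2^{-j-2}$. The operators $D_j,H_j,\Delta_j$ take values in $\mathcal B_j$, componentwise.

**Lemma A.1.** *The following hold, with constants independent of $h$.*

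*(a) $P_j,\Delta_j,K_j,H_j,Y_j$ have norm at most $C$ on $\ell_1$ and on $\ell_2$. The operator $U_j$ has norm at most $2^h$ on $\ell_2$.*

*(b) For $z\in\mathcal B_j$, we have $P_jR_j^*R_jz=z$, $\|R_jz\|_2=\|z\|_2$, and $\|R_jz\|_1\le C2^{-jd/2}\|z\|_1$. For every $v$, we have $\|P_jR_j^*v\|_2\le\|v\|_2$ and $\|P_jR_j^*v\|_1\le C2^{jd/2}\|v\|_1$.*

*(c) $\sum_j\|D_jx\|_2^2\le C\|x\|_2^2$, and $\|Y_jx\|_0\le2^{j+1}\|\nabla x\|_0$.*

*Proof.* Let $f$ be a smooth periodic multiplier that vanishes for $2^{-j}<|\omega|\le1/2$, and whose derivatives of each order $q\le d+1$ are bounded by $C2^{jq}$. Integration by parts bounds its Fourier coefficient at $i\in\mathbb Z^d$ by $C2^{-jd}(1+2^{-j}|i|)^{-d-1}$. Its convolution kernel $\check f$ on $\mathbb Z_N^d$ is the periodization of these coefficients. Therefore, for every $i_0$,
$$\sum_{i\equiv i_0\bmod 2^j}|\check f(i)|\le C2^{-jd},\qquad\text{and hence}\qquad\|\check f\|_1\le C. \tag{13}$$

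The multipliers of $P_j,\Delta_j,K_j,H_j$ are of this form. For $K_j$, use $4^j\sum_a|e(\omega_a)-1|^2\asymp1$ on the support of $\varphi_j$. For $H_j$, use $|b_{2^j}(\omega_a)|\ge2/\pi$ when $|\omega_a|\le2^{-j-1}$. The bounds for $Y_j$ and $U_j$ follow from the triangle inequality. This proves (a).

For (b), direct computation gives
$$\mathcal FR_jz(q)=\sum_{k\equiv q\bmod M_j}\mathcal Fz(k),\qquad \mathcal FR_j^*v(k)=\mathcal Fv(k\bmod M_j).$$
The support of the multiplier of $P_j$ meets each residue class at most once, and the multiplier equals 1 on the spectrum of $z$. This proves the identity and the $\ell_2$ statements. The $\ell_1$ statements follow from (13), using $R_jz=R_jP_jz$ and $\|R_j^*v\|_1=2^{jd/2}\|v\|_1$.

For (c), the multipliers of $D_j$ have squared modulus at most $C4^j|\omega|^2\mathbf 1\{2^j|\omega|\le1\}$, which has bounded sum over $j$. Next, a lattice line whose two ends carry different values contains a jump. So $x$ has at most $2\|\nabla x\|_0$ jumps on the torus. Each nonzero entry of $Y_jx$ corresponds to a segment of length $2^j$ containing such a jump, and each edge lies in $2^j$ segments. ∎

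Let $\sigma_r(z)$ be the $\ell_2$-distance from $z$ to the $r$-sparse vectors. The next lemma is essentially due to Indyk and Kapralov [IK14]. We include a proof along their lines, because we need a version in which $\sigma_r(z)$ is not known in advance.

**Lemma A.2 (SparseFT).** *Let $M\le N$ be a power of two, and let $r\ge0$ be an integer. There are a random set of at most $Cr\log p$ frequencies in $\mathbb Z_M^d$, and a decoder, such that for each fixed $z$ the output $\tilde z$ is $r$-sparse and satisfies $\|\tilde z-z\|_2\le C\sigma_r(z)$ with probability at least $1-p^{-3}$.*

*Proof.* For $r=0$, return zero. Otherwise let $B$ be the least power of two with $B^d\ge C_1r$, for a large constant $C_1$. If $B\ge M$, observe every coefficient. So assume $B<M$.

*Hashing.* Let
$$F(v)=\Big|B^{-d}\sum_{t\in\{0,\dots,B-1\}^d}e(t\cdot v/M)\Big|^2\in[0,1].$$
Draw $W\in GL_d(\mathbb Z_M)$ and $k_0\in\mathbb Z_M^d$ uniformly and independently, and put $g(v)=e(k_0\cdot v/M)F(Wv)$. Then $g(0)=1$, and the convolution $g*z$ can be computed from at most $(2B)^d$ Fourier coefficients of $z$.

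If $v\ne0$ has order $q$, then $Wv$ is uniform among the elements of order $q$. These form at least half of the subgroup $(M/q)\mathbb Z_M^d$. If $q\le B$, then $F$ vanishes on the nonzero elements of this subgroup. If $q>B$, then $F$ has average $B^{-d}$ on it. In either case, $\mathbb EF(Wv)\le2B^{-d}$.

Let $\mu=\sigma_r(z)/\sqrt r$, and let $S$ index the $2r$ largest entries of $z$. Outside $S$, we have $|z(i)|\le\mu$. For fixed $i$, using the orthogonality of the phases in the second bound,
$$\mathbb E\sum_{i'\in S\setminus\{i\}}|g(i-i')|\le\frac4{C_1},\qquad \mathbb E\Big|\sum_{i'\notin S\cup\{i\}}g(i-i')z(i')\Big|^2\le\frac{2\mu^2}{C_1}.$$
For large $C_1$, with probability at least $0.9$, the two sums have modulus at most $0.01$ and $0.01\mu$ respectively. Take an odd number $C\log p$ of independent copies of $g$. With probability at least $1-p^{-3}$, for every $i$, both bounds hold for a majority of the copies. We work on this event.

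Let $G(u)$ be the coordinatewise median of the vectors $g*(z-u)$, with real and imaginary parts treated separately. For every $u$ supported in $S$,
$$\|G(u)-(z-u)\|_\infty\le0.02\,(\|z-u\|_\infty+\mu). \tag{14}$$

*Inner loop.* Set $u^0=0$ and $\theta_t=2^{1-t}\|G(0)\|_\infty$. Obtain $u^{t+1}$ by adding to $u^t$ those entries of $G(u^t)$ whose moduli lie in $(\theta_t/4,2\theta_t]$. The iterates converge to a limit $u^\infty$, with $\|u^\infty-u^t\|_\infty\le4\theta_t$. By (14), $\|z\|_\infty\le\max(\theta_0,8\mu)$.

Suppose that $\theta_t\ge8\mu$, that $u^t$ is supported in $S$, and that $\|z-u^t\|_\infty\le\theta_t$. The error in (14) is then at most $\theta_t/8$. So no entry of $G(u^t)$ exceeds $2\theta_t$, and no coordinate outside $S$ is updated. Every coordinate of the new residual is at most $\theta_t/4+\theta_t/8\le\theta_{t+1}$.

By induction, $\|z-u^t\|_\infty\le8\mu$ at the first $t$ with $\theta_t<8\mu$. If there is no such $t$, then $\mu=0$ and $u^\infty=z$. In both cases $\|z-u^\infty\|_\infty\le40\mu$.

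*Output.* Let $\tilde z$ keep the $r$ largest entries of $u^\infty$. Each kept coordinate has error at most $40\mu$. Each discarded coordinate $i$ among the $r$ largest of $z$ can be paired with a distinct kept coordinate $i'$ outside them, and $|z(i)|\le|z(i')|+80\mu$. It follows that $\|\tilde z-z\|_2\le C\sigma_r(z)$. ∎

Since $\theta_0\le C\|z\|_2$, stopping the loop after $t$ steps adds at most $C\sqrt r\,2^{-t}\|z\|_2$ to this error.

We use twice the following consequence of Young's convolution inequality. For nonnegative sequences indexed by $0\le j<L$,
$$\gamma_j\le C\Big(2^h\alpha_{j'}+\sum_{l<j-h}2^{-(j-l)/2}\beta_l\Big)\ \text{ for all }j\quad\Longrightarrow\quad\|\gamma\|_2\le C'\big(4^h\|\alpha\|_2+2^{-h/2}\|\beta\|_2\big). \tag{15}$$
The factor $4^h$ allows for each value of $j'$ occurring up to $h+1$ times.

*Proof of Theorem 3.6.* Let $x\in\Sigma_s$ be closest to $x_*$. Define
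$$\eta_j=\|D_j(x_*-x)\|_2,\qquad \alpha_j=\|u_j-D_jx\|_2,\qquad \beta_j=\frac{\|u_j-D_jx\|_1}{\sqrt{2^js}}.$$
Define the prediction errors $\gamma_j=\|v_j-D_jx\|_1/\sqrt{2^js}$ for $j\ge1$, and put $\gamma_0=0$. Set $\zeta_j=\sqrt\lambda\,\eta_j+\gamma_j$. Until $h$ and $\lambda$ are chosen, all constants are independent of them.

The input to SparseFT at scale $j$ depends only on the randomness of earlier scales. So all $dL$ calls succeed with probability at least $1-dLp^{-3}\ge1-1/p$. We work on this event.

*Correction step.* Let $z_j=R_j(D_jx-v_j)$. By Lemma A.1(b), the input to SparseFT is at distance $\eta_j$ from $z_j$, and
$$u_j-D_jx=P_jR_j^*(\tilde z_j-z_j).$$
For $j\ge1$, the same lemma gives $\|z_j\|_1\le C\sqrt{s_j}\,\gamma_j$. Every vector satisfies $\sigma_r(z)\le\|z\|_1/\sqrt{r+1}$, including when $r=0$. Lemma A.2 with $r=\lfloor\lambda s_j\rfloor$ therefore gives
$$\|\tilde z_j-z_j\|_2\le C\big(\eta_j+\gamma_j/\sqrt\lambda\big)=C\zeta_j/\sqrt\lambda. \tag{16}$$
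Splitting the coordinates according to the support of $\tilde z_j$,
$$\|\tilde z_j-z_j\|_1\le\sqrt{d\lambda s_j}\,\|\tilde z_j-z_j\|_2+\|z_j\|_1\le C\sqrt{s_j}\,\zeta_j.$$

For $j=0$, the tuple $z_0=Y_0x$ has at most $2s\le\lambda s$ nonzero entries. So (16) holds with $\gamma_0=0$, and the bound $\|\tilde z_0-z_0\|_1\le C\sqrt s\,\zeta_0$ follows by Cauchy–Schwarz. Since $2^{jd}s_j=2^js$, Lemma A.1(b) now yields, for all $j$,
$$\alpha_j\le C\zeta_j/\sqrt\lambda,\qquad\beta_j\le C\zeta_j. \tag{17}$$

*Prediction step.* Let $y$ be $t$-sparse with support $S$. Let $\tilde y$ keep the $t$ largest entries of $y+f+g$, on the set $\tilde S$. The $\ell_1$-mass of $y+f+g$ on $S\setminus\tilde S$ is at most its mass on $\tilde S\setminus S$, where $y$ vanishes. Consequently,
$$\|\tilde y-y\|_1\le2\sum_{i\in S\cup\tilde S}|f(i)+g(i)|\le2\sqrt{2t}\,\|f\|_2+2\|g\|_1.$$
By (6) and Lemma A.1(c), this applies to step 1 of the algorithm, with
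$$y=Y_jx,\quad t=2^{j+1}s,\quad f=U_j(u_{j'}-D_{j'}x),\quad g=\sum_{l<j'}Y_j\Delta_lK_l(u_l-D_lx).$$
By (5), $v_j-D_jx=H_j(\tilde y_j-Y_jx)$. Lemma A.1(a) then shows that $\alpha,\beta,\gamma$ satisfy the hypothesis of (15).

*Choice of parameters.* Combining (15) and (17),
$$\|\gamma\|_2\le C\big(4^h/\sqrt\lambda+2^{-h/2}\big)\|\zeta\|_2.$$
Choose $h$, and then $\lambda$, so that the coefficient is at most $1/2$. Then $\|\zeta\|_2\le2\sqrt\lambda\,\|\eta\|_2$. By (17) and Lemma A.1(c),
$$\|\alpha\|_2\le C\|\eta\|_2\le C\|x_*-x\|_2.$$
Equations (4) and (5) give
$$\hat x-x=P_L''(x_*-x)+\sum_j\Delta_jK_j(u_j-D_jx).$$
Since $\sum_j\varphi_j^2\le1$, Cauchy–Schwarz at each frequency bounds the norm of the sum by $C\|\alpha\|_2$. This proves (2).

*Cost.* The number of frequencies is at most $1+\sum_j\min(M_j^d,Cs_j\log p)$. For $d\ge2$, we have $\sum_js_j\le2s$. For $d=1$, at most $\log_2(2p/s)$ scales have $M_j\ge s$, and the others contribute at most $2s$. This gives the stated counts.

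Finally, stop each inner loop after $t$ steps, where $2^t\ge\lambda s$. For $j\ge1$, the input has norm at most $\eta_j+C\sqrt s\,\gamma_j$, so the added error is absorbed in (16). For $j=0$, it amounts to increasing $\eta_0$ by $C\sqrt s\,2^{-t}\|x_*\|_2$. Taking $t=C\log p$ gives the stated additive term. The inner loops use $O(\log^2p)$ FFTs of each size $M_j^d$, and the other steps use $O(L^2)$ FFTs of size $p$. The total cost is $O(p\log^3p)$. ∎

## Appendix B. Proofs of the cut isometry upper bounds

Both upper bounds rest on the following inequality. For $d=1$, it is a discrete relative of the Bernstein inequality for free-knot splines [Pet88].

**Lemma B.1.** *For every $x\in\mathbb C^p$,*
$$\sum_{j=0}^{L-1}2^{-j}\|\Delta_jx\|_1^2\le C\,\|\nabla x\|_0\,\|x\|_2^2.$$

*Proof.* Let $t=\|\nabla x\|_0$. Both sides vanish if $t=0$. Otherwise put $\alpha_j=\|D_jx\|_2$ and $\beta_j=\|D_jx\|_1/\sqrt{2^jt}$. Restrict (6) to the support of $Y_jx$, which has at most $2^{j+1}t$ elements. By (5) and Lemma A.1(a),
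$$\|D_jx\|_1\le C\|Y_jx\|_1\le C\Big(\sqrt{2^jt}\;2^h\alpha_{j'}+\sum_{l<j'}\|D_lx\|_1\Big).$$
Thus (15) applies with $\gamma=\beta$. For a large constant $h$, it gives $\|\beta\|_2\le C\|\alpha\|_2\le C\|x\|_2$. The lemma follows because $\|\Delta_jx\|_1\le C\|D_jx\|_1$. ∎

*Proof of Theorem 3.3.* Let $\delta_0=\delta/C$ for a large constant $C$. We first recall a standard consequence of the $(2s,\delta_0)$-RIP. Split $z$ into blocks $z^1,z^2,\dots$ of $s$ entries, in decreasing order of magnitude. The Hermitian form associated with $\mathcal E_w$ is at most $\delta_0\|z^a\|_2\|z^b\|_2$ in modulus on each pair of blocks. Also $\sum_a\|z^a\|_2\le\|z\|_2+\|z\|_1/\sqrt s$. Hence, for all $z$,
$$|\mathcal E_w(z)|\le2\delta_0\big(\|z\|_2^2+\|z\|_1^2/s\big). \tag{18}$$

*One design for each scale.* We construct designs $w_j$ on $\mathbb Z_{M_j}^d$ such that, for all $z$,
$$|\mathcal E_{w_j}(z)|\le C\delta_0\big(\|z\|_2^2+\|z\|_1^2/s_j\big). \tag{19}$$
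If $d=1$, then $s_j=s$, and (18) provides $w_j$ of size $m(M_j,2s,\delta_0)$.

If $d\ge2$, let $w_0$ be a design with the $(2s,\delta_0)$-RIP, of size $m=m(N,2s,\delta_0)$. We cut the other designs out of $w_0$. Fix a smooth real function $g$, supported in $(-1,1)$, with $\sum_{q\in\mathbb Z}g(t+q)^2=1$ for all $t$. For $j\ge1$ and $b\in\mathbb Z_N$, set $g_b(k)=g((k_1-b)/M_j)$, where $k_1-b$ is reduced modulo $N$ to $(-N/2,N/2]$. Define
$$w_j(q)=2^{-j(d-1)}\sum_{k\equiv q\bmod M_j}g_b(k)^2\,w_0(k).$$
For a given $k$, fewer than $2M_j$ values of $b$ have $g_b(k)\ne0$. By averaging, we may fix $b$ so that $|w_j|\le2^{1-j}m$. Then $\sum_{j\ge0}|w_j|\le3m$.

To verify (19), associate with $z$ the signal $u$ on $\mathbb Z_N^d$ given by
$$\mathcal Fu(k)=2^{-j(d-1)/2}\,g_b(k)\,\mathcal Fz(k\bmod M_j).$$
The sum of $g_b^2$ over each residue class is $2^{j(d-1)}$. So $\|u\|_2=\|z\|_2$ and $\mathcal E_{w_j}(z)=\mathcal E_{w_0}(u)$. The multiplier $g_b$ acts only on the first coordinate, and is a translate of $g(2^j\omega_1)$. It is therefore bounded on $\ell_1$, by (13) in dimension one. This gives
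$$\|u\|_1\le C2^{-j(d-1)/2}\|R_j^*z\|_1=C2^{j/2}\|z\|_1.$$
Since $2^j/s\le1/s_j$ for $d\ge2$, applying (18) to $u$ proves (19).

*Combining the scales.* In every dimension, set
$$w(k)=\mathbf 1\{k=0\}+\sum_j\varphi_j(k/N)^2\,w_j(k\bmod M_j).$$
The support of $\varphi_j(k/N)$ meets each residue class modulo $M_j$ at most once. Therefore $|w|\le1+\sum_j|w_j|$, and by (4),
$$\mathcal E_w(x)=\sum_j\mathcal E_{w_j}(R_j\Delta_jx).$$
Now (19), Lemma A.1(b) and Lemma B.1 give
$$|\mathcal E_w(x)|\le C\delta_0\sum_j\Big(\|\Delta_jx\|_2^2+\frac{\|\Delta_jx\|_1^2}{2^js}\Big)\le C\delta_0\Big(1+\frac{\|\nabla x\|_0}{s}\Big)\|x\|_2^2. \tag{20}$$
This is the required bound. ∎

*Proof of Proposition 3.4.* We use [BDJR21, Theorem 1.1], which states the following for absolute constants $c_0,c_1,c_2>0$. Let $X_1,\dots,X_n$ be independent copies of a random vector $X\in\mathbb C^p$ with $\|X\|_\infty^2\le\Lambda$. Let $\mathcal T\subseteq\{f:\|f\|_1\le\sqrt s\}$ and $\delta_0\in(0,c_2)$. Suppose $n\ge c_0\delta_0^{-2}\Lambda s\,(1+\log p)\log^2(\Lambda s/\delta_0)$. Then with probability at least $1-2\exp(-\delta_0^2n/(\Lambda s))$,
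$$\sup_{f\in\mathcal T}\Big|\frac1n\sum_t|\langle f,X_t\rangle|^2-\mathbb E|\langle f,X\rangle|^2\Big|\le c_1\delta_0\Big(1+\sup_{f\in\mathcal T}\mathbb E|\langle f,X\rangle|^2\Big).$$

Fix $j$, and take $\delta_0=\delta/C$. For $k\sim\nu$, define $X$ by
$$\langle f,X\rangle=\sqrt{2^j/\nu(k)}\;\mathbf 1\{\varphi_j(k/N)\ne0\}\,\mathcal Ff(k).$$
Whenever the indicator is nonzero, $|k|\le N/2^j$. So $\|X\|_\infty^2\le\Lambda$ by the hypothesis on $\nu$. Let
$$\mathcal T=\Big\{2^{-j/2}f:\ f\in\operatorname{range}(\Delta_j),\ \ \|f\|_2^2+\frac{\|f\|_1^2}{2^js}\le1\Big\}.$$
For the element $2^{-j/2}f$, the empirical average is $\|A_wf\|_2^2$ and the expectation is $\|f\|_2^2\le1$. By homogeneity, the cited theorem gives, for all $x$,
$$|\mathcal E_w(\Delta_jx)|\le2c_1\delta_0\Big(\|\Delta_jx\|_2^2+\frac{\|\Delta_jx\|_1^2}{2^js}\Big).$$

Chernoff's bound gives $|w(0)-1|\le\delta_0$, except with probability $2\exp(-\delta_0^2n/(3\Lambda))$. Under the stated condition on $n$, these $L+1$ events hold together with probability at least $1-1/p$. By (4),
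$$\mathcal E_w(x)=(w(0)-1)|\mathcal Fx(0)|^2+\sum_j\mathcal E_w(\Delta_jx).$$
Lemma B.1 completes the proof, as in (20). ∎
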